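# THE HIDDEN ANGLE: MINIMAX ERROR OF NORMAL DRIFT ESTIMATION FOR NEARLY ISOMETRIC GENERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Normal Fréchet Drift (NFD) is the mean squared distance from post-trained outputs to a pretrained reference manifold. It has been estimated from random reference samples, although the pretrained generator can be run at any seed. We determine the best accuracy attainable with $Q$ adaptive generator calls in a nearly isometric model. The pretrained generator is a $(1+\varepsilon)$-bi-Lipschitz $C^2$ map from $\mathbb R^m$ to a higher-dimensional space, with second derivative at most $\beta\in[1,\infty]$. Seeds follow $\mathcal N(0,I_m/m)$, and post-training moves each output by at most one. As $\varepsilon\to0$, $m\to\infty$ and $Q/m\to\infty$, the minimax absolute error is $\frac12\sin^2(\min\{\vartheta,\pi/2\})+o(1)$, where

$$\vartheta=\sqrt{\frac{2\varepsilon}{1+\lambda^2}}\;\log_+\min\Big\{\beta,\sqrt{m/\log Q}\Big\},\qquad \lambda=\max_{x>0}\frac{x}{\cosh x}=0.6627\ldots$$

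Forward calls attain this error, and derivatives do not improve it. Without a curvature bound, polynomially many calls estimate NFD consistently exactly when $\varepsilon=o(1/\log^2m)$. They beat a constant guess in the limit only below a sharp threshold, $\varepsilon\approx7.10/\log^2m$.

## 1 INTRODUCTION

A post-trained generator may slide its outputs along the manifold of its pretrained model, or push them off it (Han et al., 2026). Anonymous (2027), which we call the NFD paper, measures the second effect by Normal Fréchet Drift. It fits bounded flat patches to pretrained samples and bounds the resulting error by a sampling variance and a reconstruction bias. This leaves a question open: *how much of the bias is forced on every method?*

One could hope that none of it is. An evaluator can choose seeds adaptively and differentiate through the generator. Each post-trained output also has a paired seed from which to search for its nearest pretrained output. If the pretrained generator is an exact isometry, its manifold is flat and $m+1$ calls determine it.

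We study the next case, in which the generator preserves all distances up to a factor $1+\varepsilon$. Its manifold can turn slowly from one length scale to the next. In high dimension, $Q$ calls reach only a fraction of order $\sqrt{\log Q/m}$ of their own length into an unknown direction. Turning beyond that scale is invisible, and we call its total the *hidden angle*.

Our contributions, all in the model of Sec. 3.1, are:

1. **A sharp turning rate.** For small $\varepsilon$, chords of a $(1+\varepsilon)$-bi-Lipschitz line turn by at most about $\sqrt{2\varepsilon/(1+\lambda^2)}$ radians per unit of logarithmic scale, in any ambient dimension (Prop. 1).
2. **A lower bound for all black-box methods.** We construct generators that turn at this rate while answering all $Q$ calls, with high probability, exactly as a linear generator does. When the turn reaches a right angle, the same translation has NFD $1$ for one generator and at most $2/m$ for the other (Thm. 2).
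3. **A matching estimator.** A randomized search in seed space loses only the hidden angle, up to any fixed slack, once $\varepsilon$ is small (Thm. 3). Together these results give the limiting minimax error with its exact constants (Thm. 4).

## 2 RELATED WORK

**Drift and manifold estimation.** Theorem 3 of the NFD paper is an upper bound for one estimator, expressed through errors relative to the true manifold. Minimax rates for reconstructing a manifold from independent samples are known when the dimension is fixed (Aamari & Levrard, 2019). Here the dimension grows and seeds are chosen adaptively.

**Projection onto a generator's range.** Latent optimization is a standard way to approximate this projection (Bora et al., 2017). Random expansive ReLU networks have a favorable landscape (Hand & Voroninski, 2018), while inverting general ReLU networks is NP-hard (Lei et al., 2019). Black-box nearest-neighbor search has complexity exponential in the doubling dimension (Krauthgamer & Lee, 2005). Halikias et al. (2026) study forward-only access to matrices. We know of no earlier determination of how the query complexity depends on distortion close to one.

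**Black-box optimization.** Hiding a random direction by concentration of measure is the method behind lower bounds for approximately convex optimization (Singer & Vondrák, 2015; Risteski & Li, 2016), and we borrow it. In those problems a perturbation polynomially small in the dimension already rules out polynomial query complexity. Our threshold is inverse polylogarithmic. Our estimator uses gradients at nearby random points, as in Burke et al. (2005), and two-point gradient estimates (Nesterov & Spokoiny, 2017; Shamir, 2017).

**Rotation under bi-Lipschitz maps.** Logarithmic rotation bounds go back to John (1961), and sharp planar bounds are due to Gutlyanskiĭ & Martio (2001). Kalton (2003) found the logarithmic dependence on dimension in approximating near-isometries by isometries. These results concern spaces of equal dimension. The closest geometric work is Mahabadi et al. (2018). They use logarithmic spirals to extend $(1+\eta)$-bi-Lipschitz maps between subsets of the line into the plane with distortion $1+O(1/\log^2(1/\eta))$, and show that this order is optimal. We take the spiral from this literature. The sharp constant in Prop. 1 and the matching query bounds are, to our knowledge, new.

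## 3 THE HIDDEN ANGLE

We fix one prompt and absorb the feature encoder into the generators. App. A collects notation, and App. B contains all proofs.

### 3.1 Generators, Calls, and Minimax Error

**Definition 1 (Admissible pair).** Let $d>m\ge2$, $\varepsilon>0$ and $\beta\in[1,\infty]$. A pair of maps $G_0,G_\theta:\mathbb R^m\to\mathbb R^d$ is admissible if $G_0$ is $C^2$, $G_\theta$ is measurable, and for all $\xi,\xi'$,

$$\|\xi-\xi'\|\le\|G_0(\xi)-G_0(\xi')\|\le(1+\varepsilon)\|\xi-\xi'\|,\tag{1}$$

$$\|D^2G_0(\xi)\|\le\beta,\qquad\|G_\theta(\xi)-G_0(\xi)\|\le1.$$

The choice $\beta=\infty$ imposes no curvature bound. Seeds follow $\mathcal N(0,I_m/m)$, so the spread of pretrained outputs and the permitted displacement have the same order. The reference manifold $\mathcal M=G_0(\mathbb R^m)$ is closed and embedded, and it is the support of the pretrained distribution. The estimand is the ideal drift

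$$\mathrm{NFD}=\mathbb E\,d^2_{\mathcal M}(G_\theta(\xi))\in[0,1].$$

**Calls.** A *forward call* returns the exact value of either generator at a chosen seed. A *local call* also returns every derivative that exists there. Drawing a sample costs one call. An estimator knows $m,\varepsilon,\beta$, may randomize, and makes at most $Q\ge2$ adaptive calls. For either type of call, the minimax error is

$$\mathsf R=\inf_{\widehat T}\ \sup_{(G_0,G_\theta)\text{ admissible}}\mathbb E\,|\widehat T-\mathrm{NFD}|.$$

The constant guess $1/2$ gives $\mathsf R\le1/2$.

**The hidden angle.** Let $\lambda=\max_{x>0}x/\cosh x$, known as the Laplace limit. Define

$$\omega=\sqrt{\frac{2\varepsilon}{1+\lambda^2}},\qquad L=\min\Big\{\beta,\sqrt{\frac m{\log Q}}\Big\},\qquad\vartheta=\omega\log_+L.\tag{2}$$

The factor $\omega$ is a turning rate. The factor $\log_+L$ measures the range of scales over which turning is both permitted and unobserved.

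### 3.2 How Fast Chords Can Turn

**Proposition 1 (Turning rate).** *There are absolute constants $\varepsilon_0,C>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let $\gamma:\mathbb R\to\mathbb R^d$ be a $C^1$ curve satisfying Eq. 1, with $\gamma(0)=0$. For $0<h\le\ell$,*

$$\angle\big(\gamma(h),\gamma(\ell)\big)\le(1+C\sqrt\varepsilon)\,\omega\log(\ell/h)+C\sqrt\varepsilon.$$

Turning has two costs. It raises the speed of the curve, and it shortens unbalanced chords that cross the origin. These give the terms $1$ and $\lambda^2$ in Eq. 2. The next construction attains the rate up to a factor $1+O(\varepsilon)$.

### 3.3 A Generator That Hides a Turn

Identify $\mathbb R^m$ with a subspace of $\mathbb R^d$, and let $\nu$ be a unit vector normal to it. For a unit vector $u\in\mathbb R^m$, write $\xi=y+tu$ with $y\perp u$, and set $w=\sqrt{1+\|y\|^2}$. Define

$$G_{\rm flat}(\xi)=a\xi,\qquad G_u(\xi)=a\big(y+t\cos\chi\;u+t\sin\chi\;\nu\big),\qquad\chi=\Theta\Big(\log\frac{|t|}{w}\Big),\tag{3}$$

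with $\chi=0$ at $t=0$. The profile $\Theta$ rises from $0$ to an angle $\varphi$ with slope at most $\Omega$. The constants are

$$\Omega^2=\frac{(1+\varepsilon)^2-1}{1+\varepsilon^2+(1+\varepsilon)^2(\lambda^2+\varepsilon^2)},\qquad a^{-2}=1-\Omega^2(\lambda^2+\varepsilon^2),\qquad\varphi=\min\Big\{\frac\pi2,\ \Omega\log_+\frac{\varepsilon L}{11}\Big\}.\tag{4}$$

App. B.2 specifies $\Theta$. As $\varepsilon\to0$ we have $\Omega=(1+O(\varepsilon))\omega$, and hence, uniformly in $L$,

$$\varphi=\min\{\vartheta,\pi/2\}+O\big(\sqrt\varepsilon\log(1/\varepsilon)\big).\tag{5}$$

**Theorem 2 (Hidden turn).** *Let $\varepsilon$ be below a sufficiently small absolute constant. Consider the pairs $(G_0,G_0+\nu)$ with $G_0=G_{\rm flat}$ or $G_0=G_u$.*

*(i) All these pairs are admissible and infinitely differentiable.*

*(ii) The flat pair has NFD equal to $1$. The other pairs have a common value $D$ with $\sqrt D\le\cos\varphi+2m^{-1/2}+3\varepsilon$. If $\varphi=\pi/2$, then $D\le2/m$.*

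*(iii) Let $u$ be uniform on the unit sphere. Run any estimator with $Q$ local calls on both pairs, using the same internal randomness. The two transcripts coincide with probability at least $1-1/Q$. Consequently,*

$$\mathsf R\ge\tfrac12(1-1/Q)(1-D).\tag{6}$$

The NFD paper motivates its metric by translations along and across a line, which FID cannot distinguish. Thm. 2 shows that deciding which kind of translation has occurred can itself be infeasible.

### 3.4 NFD Estimation by Latent Search

The estimator starts from the paired seed and moves it so that the pretrained output approaches the post-trained one. Each round takes a gradient at a random nearby point. Occasionally that point lies far enough toward the nearest seed to reveal a useful direction.

**Algorithm 1 (Latent search).** The inputs are an output $z$, a seed $\xi$, a slack $\alpha$, and a number of rounds $T$. Set $k=\lceil256m/\alpha^2\rceil$ and repeat $T$ times:

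1. Set $r=\|z-G_0(\xi)\|$, and stop if $r=0$. Put $n=(z-G_0(\xi))/r$, $f(\cdot)=\langle G_0(\cdot),n\rangle$ and $\sigma=\varepsilon r/\sqrt m$.
2. Draw independent $g,g_1,\dots,g_k\sim\mathcal N(0,I_m)$. With $x=\xi+\sigma g$, compute
$$\widehat g=\frac1k\sum_{i=1}^k\frac{f(x+\sigma g_i)-f(x-\sigma g_i)}{2\sigma}\,g_i.$$
3. Propose $\xi'=\xi+\alpha^3r\,\widehat g/64$. Replace $\xi$ by $\xi'$ if $\|z-G_0(\xi')\|<r$.

Return the final residual $\widehat r=\|z-G_0(\xi)\|$. Each round uses $O(m/\alpha^2)$ forward calls.

**Theorem 3 (Search accuracy).** *For each $\alpha\in(0,1/2]$ there are $\varepsilon_\alpha,C_\alpha>0$ with the following property. Let $G_0$ be as in Definition 1 with $\varepsilon\le\varepsilon_\alpha$. Let $1\le A\le m$ and $0<\eta\le1/2$, and suppose that*

$$\psi:=\omega\log\min\{\beta,\sqrt{m/A}\}+\alpha<\pi/2.$$

*If the initial residual is at most $1$ and $T\ge C_\alpha e^{A/2}\log(1/\eta)$, then*

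$$d_{\mathcal M}(z)\le\widehat r\le1,\qquad\mathbb E\big[\widehat r^{\,2}\,\mathbf 1\{\widehat r\cos\psi>d_{\mathcal M}(z)\}\big]\le\eta.\tag{7}$$

Applying the theorem to $z=G_\theta(\xi)$ at a random seed gives

$$\mathrm{NFD}\le\mathbb E\,\widehat r^{\,2}\le\frac{\mathrm{NFD}}{\cos^2\psi}+\eta.$$

The score has no false zeros. Under these hypotheses and purely tangential drift, its expectation decays geometrically in the number of rounds.

### 3.5 Minimax Error of NFD Estimation

**Theorem 4 (Minimax NFD error).** *Suppose that $\varepsilon\to0$, $m\to\infty$ and $Q/m\to\infty$, with $d>m$ and $\beta\in[1,\infty]$ varying arbitrarily. For both forward and local calls,*

$$\mathsf R=\tfrac12\sin^2\big(\min\{\vartheta,\pi/2\}\big)+o(1).\tag{8}$$

## 4 CONSEQUENCES

### 4.1 Distortion Thresholds

Put $\kappa_*=\pi^2(1+\lambda^2)/2=7.102\ldots$

**Corollary 5 (Budgets and distortion).** *Let $m\to\infty$, with either type of call.*

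*(i) Let $\beta=\infty$ and $\varepsilon=\kappa/\log^2m$ for a fixed $\kappa>0$. If $Q/m\to\infty$ and $\log Q=m^{s+o(1)}$ for a fixed $s\in[0,1]$, then*

$$\mathsf R\to\tfrac12\sin^2\Big(\frac\pi2\min\Big\{1,\,(1-s)\sqrt{\kappa/\kappa_*}\Big\}\Big).$$

*(ii) Let $\beta=\infty$ and $Q=\lceil m^p\rceil$ for a fixed $p>1$. Then $\mathsf R\to0$ if and only if $\varepsilon\log^2m\to0$.*

*(iii) For each fixed $\varepsilon>0$ there is a finite $\beta_\varepsilon$ such that $\mathsf R\to1/2$ whenever $\beta\ge\beta_\varepsilon$ and $Q\le\exp(m/\beta_\varepsilon^2)$.*

In the setting of (i), every superlinear polynomial budget has the same limiting error. That error is below $1/2$ exactly when $\kappa<\kappa_*$. For $\kappa\ge\kappa_*$, a budget $\exp(m^s)$ beats the constant guess exactly when $s>1-\sqrt{\kappa_*/\kappa}$.

### 4.2 Reconstruction and Pretrained-Only Diagnostics

Thm. 2 applies to the bounded Multi-Patch estimator of the NFD paper, with $Q$ the total number of generated samples. With probability at least $1-1/Q$, the references from $G_u$ equal those from $G_{\rm flat}$. Every quality gate, calibration residual and reference refit then takes the same value in both cases.

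No other diagnostic avoids this. Suppose a procedure with $Q$ calls returns an interval containing the ideal NFD with probability at least $0.9$ for every admissible pair. By Thm. 2(iii), on the flat pair its interval contains both $D$ and $1$ with probability at least $0.8-1/Q$. In the limit of Thm. 4, it therefore has length at least $\sin^2(\min\{\vartheta,\pi/2\})-o(1)$ with that probability, even though the generator is exactly linear.

This is consistent with the NFD paper, whose error bound involves the true geometry and whose image results are stated relative to a frozen reconstruction. Our result limits how well such a score can be certified as the ideal drift.

## 5 DISCUSSION AND CONCLUSION

For nearly isometric generators, distortion, curvature, dimension and budget affect the limiting NFD error through one angle. Latent search attains this error, and no black-box method does better.

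The lower bound extends to every larger class of generators. The upper bound requires near-isometry, which we do not claim for image models. The hard instances use displacements as large as the spread of the pretrained outputs, and their hidden region belongs to the pretrained support but has small probability. Convergence in Eq. 8 may be slow, so it is not a numerical prediction for the small tangent ranks used in the NFD paper. We do not determine the minimax error for vanishingly small displacements or the exact exponential rate at fixed distortion.

## A NOTATION AND PRELIMINARIES

Write $K=1+\varepsilon$ and $\log_+x=\max\{0,\log x\}$. Logarithms are natural, and $C$ denotes an absolute constant that may change between uses. The norm $\|D^2G\|$ is the supremum of $\|D^2G[v,v]\|$ over unit vectors $v$. The maximum defining $\lambda$ is attained at $\tau=1.1996\ldots$, the positive root of $\tau\tanh\tau=1$.

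We use three standard facts.

**(F1) Angles.** Angles between nonzero vectors obey the triangle inequality. If $\|v-v'\|<\|v\|$, then $\angle(v,v')\le\arcsin(\|v-v'\|/\|v\|)$.

**(F2) Spherical caps** (Ball, 1997, Lemma 2.2). If $u$ is uniform on the unit sphere of $\mathbb R^m$, $\xi\ne0$ and $0\le s<1$, then $\Pr(|\langle\xi,u\rangle|\ge s\|\xi\|)\le2e^{-ms^2/2}$.

**(F3) Gaussian concentration** (Boucheron et al., 2013, Thm. 5.6). If $g$ is standard Gaussian and $F$ is $K$-Lipschitz, then $\Pr(|F(g)-\mathbb EF(g)|\ge s)\le2e^{-s^2/(2K^2)}$. Integration gives $\mathbb E(F(g)-\mathbb EF(g))^4\le16K^4$.

## B PROOFS

### B.1 Proof of Proposition 1

Put $\Delta=K^2-1$ and define

$$p(s)=\frac{\gamma(e^s)}{e^s},\qquad q(s)=-\frac{\gamma(-e^s)}{e^s},\qquad v=\frac{p+q}2,\qquad E=\frac{\|p\|^2+\|q\|^2}2-1.$$

Each of $p,q,v$ is a difference quotient of $\gamma$, so its norm lies in $[1,K]$. Thus $0\le E\le\Delta$. Let $\bar v(s)$ be the average of $v$ over $[s-\tau,s+\tau]$.

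**The upper Lipschitz bound.** Since $\gamma'(e^s)=p+p'$, we have $\|p\|^2+(\|p\|^2)'+\|p'\|^2\le K^2$. The same holds for $q$, because $\gamma'(-e^s)=q+q'$. Averaging and using convexity gives

$$\|v'\|^2\le\Delta-E-E'.\tag{9}$$

**The lower Lipschitz bound.** Let $\mu=e^\tau/(2\cosh\tau)$, so that $\mu(1-\mu)=1/(4\cosh^2\tau)$. The difference quotient of $\gamma$ over $[-e^{s-\tau},e^{s+\tau}]$ is $\mu p(s+\tau)+(1-\mu)q(s-\tau)$. Its norm is at least one, so

$$\frac{\|p(s+\tau)-q(s-\tau)\|^2}{4\cosh^2\tau}\le\mu\|p(s+\tau)\|^2+(1-\mu)\|q(s-\tau)\|^2-1.$$

The reflected interval gives the same inequality with $p$ and $q$ exchanged. The two vectors on the left have average $v(s+\tau)-v(s-\tau)=2\tau\bar v'(s)$. By convexity,

$$\lambda^2\|\bar v'(s)\|^2\le\mu E(s+\tau)+(1-\mu)E(s-\tau).\tag{10}$$

**Combining the bounds.** Let $W=[\log h,\log\ell]$, and let $W^+$ extend it by $\tau$ at each end. Jensen's inequality and Eq. 9 give

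$$\int_W\|\bar v'\|^2\le\int_{W^+}\|v'\|^2\le\Delta(|W|+2\tau+1)-\int_{W^+}E.$$

Since $E\ge0$, Eq. 10 gives $\lambda^2\int_W\|\bar v'\|^2\le\int_{W^+}E$. Adding the two inequalities cancels $E$. Cauchy–Schwarz and $2\tau+1\le4$ then yield

$$\int_W\|\bar v'\|\le\sqrt{\frac\Delta{1+\lambda^2}}\;(|W|+2).\tag{11}$$

**From length to angle.** Eq. 9 and Cauchy–Schwarz also give

$$\|\bar v(s)-v(s)\|\le\int_{s-\tau}^{s+\tau}\|v'\|\le\sqrt{2\tau(2\tau+1)\Delta}\le3\sqrt\Delta.$$

Moreover, $\|p-v\|^2=1+E-\|v\|^2\le\Delta$. Hence $\|\bar v\|\ge1-3\sqrt\Delta$ and $\|p-\bar v\|\le4\sqrt\Delta$.

The direction of $\bar v$ moves at speed at most $\|\bar v'\|/\|\bar v\|$. By Eq. 11 and (F1),

$$\angle(\gamma(h),\gamma(\ell))\le\sqrt{\frac\Delta{1+\lambda^2}}\;\frac{\log(\ell/h)+2}{1-3\sqrt\Delta}+2\arcsin(4\sqrt\Delta).$$

Substituting $\Delta=2\varepsilon+\varepsilon^2$ proves the claim. □

### B.2 Proof of Theorem 2

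Eq. 4 gives

$$a^2\big(1-\Omega^2(\lambda^2+\varepsilon^2)\big)=1,\qquad a^2\big(1+\Omega^2(1+\varepsilon^2)\big)=K^2.\tag{12}$$

Thus $1\le a\le K$, and the flat pair is admissible. If $\varphi=0$, take $\Theta=0$. Then $G_u=G_{\rm flat}$ and all claims are immediate. Assume from now on that $\varphi>0$, and put $c=4/L<\varepsilon$.

**The profile.** Since $11/4>e$, we have $\varphi\le\Omega(\log(\varepsilon/c)-1)$. Take the ramp that starts rising at $\log c+1/2$ with slope $\Omega$ and stops at height $\varphi$. Convolve it with a fixed smooth probability density supported in $[-1/2,1/2]$. The result $\Theta$ satisfies

$$\Theta=0\text{ on }(-\infty,\log c],\qquad\Theta=\varphi\text{ on }[\log\varepsilon,\infty),\qquad0\le\Theta'\le\Omega,\qquad|\Theta''|\le C\Omega.$$

In particular, $G_u=G_{\rm flat}$ on the open set $\{|t|<cw\}$, and $G_u$ is smooth everywhere.

Identify the plane spanned by $u,\nu$ with $\mathbb C$, so that $u=1$, $\nu=i$ and $G_u(\xi)=a(y+te^{i\chi})$.

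**(i) Distortion.** For two seeds, with primes marking the second,

$$a^{-2}\|G_u(\xi)-G_u(\xi')\|^2=\|\xi-\xi'\|^2+2tt'\big(1-\cos(\chi-\chi')\big).\tag{13}$$

The last term vanishes if $tt'=0$, so assume $|t|\ge|t'|>0$. At fixed $t$, the derivative of $\chi$ in $w$ has magnitude at most $\Omega/w$, and it vanishes unless $|t|/w\le\varepsilon$. It is therefore at most $\Omega\varepsilon/|t|$ in magnitude. Change $w$ first and then $t$. Since $|w-w'|\le\|y-y'\|$,

$$\sqrt{|tt'|}\,|\chi-\chi'|\le\Omega\Big(\varepsilon\|y-y'\|+\sqrt{|tt'|}\,\log|t/t'|\Big).$$

Write $\log|t/t'|=2x$. There are two cases.

- If $tt'>0$, then $|t-t'|=2\sqrt{|tt'|}\sinh x$, so $\sqrt{|tt'|}\log|t/t'|\le|t-t'|$.
- If $tt'<0$, then $|t-t'|=2\sqrt{|tt'|}\cosh x$, so $\sqrt{|tt'|}\log|t/t'|\le\lambda|t-t'|$.

The last term of Eq. 13 has the sign of $tt'$ and magnitude at most $|tt'|(\chi-\chi')^2$. By Cauchy–Schwarz, it lies between $-\Omega^2(\lambda^2+\varepsilon^2)\|\xi-\xi'\|^2$ and $\Omega^2(1+\varepsilon^2)\|\xi-\xi'\|^2$. Eq. 12 now gives Eq. 1.

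**(i) Curvature.** Write $te^{i\chi}=wH(t/w)$, where $H(s)=se^{i\Theta(\log|s|)}$. Then

$$H''(s)=\frac{i\Theta''+i\Theta'(1+i\Theta')}{s}\,e^{i\Theta},\qquad H(s)-sH'(s)=-is\,\Theta'e^{i\Theta}.$$

Both vanish outside $c\le|s|\le\varepsilon$. Their magnitudes are at most $C\Omega/c$ and $\Omega\varepsilon$, respectively.

With $s=t/w$, the second partial derivatives of $wH(t/w)$ in $(t,w)$ are $H''/w$, $-sH''/w$ and $s^2H''/w$. Its first derivative in $w$ is $H-sH'$. We also have $w\ge1$, $\|\nabla w\|\le1$ and $\|D^2w\|\le1$. The chain rule gives $\|D^2G_u\|\le C\Omega L$, which is at most $\beta$ for small $\varepsilon$. The displacement $\nu$ has norm one, so the pair is admissible.

**(ii) Drift.** Every output of the flat pair has distance one from $\mathbb R^m$. For the other pairs, NFD is independent of $u$ by rotational invariance of the seeds.

Let $Z=G_u(\xi)+\nu=ay+ate^{i\chi}+i$, and put $t^*=a^{-1}\sin\varphi$. If $t^*\ge\varepsilon w$, then

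$$G_u(y+t^*u)=ay+e^{i\varphi}\sin\varphi.$$

Otherwise the two sides differ by at most $2at^*\le2a\varepsilon w$. Since $|i-e^{i\varphi}\sin\varphi|=\cos\varphi$,

$$d_{\mathcal M}(Z)\le\cos\varphi+a|t|+2a\varepsilon w\,\mathbf 1\{t^*<\varepsilon w\}.$$

We have $\mathbb Et^2=1/m$ and $\mathbb Ew^2\le2$. Minkowski's inequality gives the stated bound on $\sqrt D$.

If $\varphi=\pi/2$ and $\|y\|^2\le3$, then $t^*=1/a\ge\varepsilon w$, so $d_{\mathcal M}(Z)\le a|t|$. Chebyshev's inequality gives $\Pr(\|y\|^2>3)\le1/(2m)$, and $d_{\mathcal M}(Z)\le1$ always. Hence $D\le(a^2+1/2)/m\le2/m$.

**(iii) Indistinguishability.** Fix the estimator's randomness and run it on the flat pair. The seeds it queries do not depend on $u$.

If a seed satisfies $|t|\ge cw$, then $\xi\ne0$ and $|t|\ge c\|\xi\|/\sqrt2$. By (F2), this has probability at most $2e^{-mc^2/4}\le2Q^{-4}$. With probability at least $1-2Q^{-3}\ge1-1/Q$, all queried seeds therefore lie in the open set where the two pairs agree. On that event, induction over the calls shows that the transcripts coincide, including all derivatives.

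When the transcripts coincide, so do the estimates. Their errors for the targets $1$ and $D$ then sum to at least $1-D$. Taking expectations proves Eq. 6. □

### B.3 An Approximate Pythagorean Identity

The next lemma converts progress in seed space into a decrease of the observed residual.

**Lemma 6.** *Let $G_0$ satisfy Eq. 1 with $\varepsilon\le1$. Let $G_0(\xi^*)$ be a nearest point to $z$, and put $\delta=d_{\mathcal M}(z)$. For any $\xi$, with $\rho^2=\delta^2+\|\xi-\xi^*\|^2$,*

$$\big|\,\|z-G_0(\xi)\|^2-\rho^2\big|\le C\varepsilon^{1/4}\rho^2.$$

*Proof.* For $|t|\le1$, put $S_t=G_0(\xi^*+t(\xi-\xi^*))-G_0(\xi^*)$. Expanding the squares gives

$$\|S_t-tS_1\|^2=(1-t)\|S_t\|^2+t\|S_1-S_t\|^2-t(1-t)\|S_1\|^2.$$

The right side vanishes if the three distances are replaced by the corresponding seed distances. By Eq. 1, it is therefore at most $C\varepsilon\rho^2$.

Let $\zeta=z-G_0(\xi^*)$. Minimality gives $2\langle\zeta,S_t\rangle\le\|S_t\|^2$, so

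$$2t\langle\zeta,S_1\rangle\le K^2t^2\rho^2+C\sqrt\varepsilon\,\rho^2.$$

Taking $t=\pm\varepsilon^{1/4}$ yields $|\langle\zeta,S_1\rangle|\le C\varepsilon^{1/4}\rho^2$. The claim follows from $\|z-G_0(\xi)\|^2=\delta^2-2\langle\zeta,S_1\rangle+\|S_1\|^2$ and Eq. 1. □

### B.4 Proof of Theorem 3

Fix $\alpha$. In this proof, $o(1)$ tends to zero with $\varepsilon$, uniformly in all other parameters. Let $\xi^*$ and $\delta$ be as in Lemma 6, and put $B=\min\{\beta,\sqrt{m/A}\}\ge1$.

The residual never increases and is always a distance from $z$ to a point of $\mathcal M$. This proves the first part of Eq. 7. For the second, condition on the past and consider a round with $r\cos\psi>\delta$.

**The chord to the nearest point.** Write $\xi^*-\xi=\ell u$ with $\|u\|=1$, and put $S=G_0(\xi^*)-G_0(\xi)$. Then $\|S-rn\|=\delta$. Since $\psi\ge\alpha$, we have $r-\delta\ge r(1-\cos\alpha)\ge\alpha^2r/3$. For small $\varepsilon$, Eq. 1 and (F1) give

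$$\alpha^2r/4\le\ell\le\|S\|\le2r,\qquad\angle(S,n)\le\pi/2-\psi.\tag{14}$$

**Nearby short chords.** Let $y$ be any seed with $\|y-\xi\|\le\sqrt\varepsilon\,r$, and put $\gamma(t)=G_0(y+tu)-G_0(y)$. Then $\|\gamma(\ell)-S\|\le2K\sqrt\varepsilon\,r$, so $\angle(\gamma(\ell),S)=o(1)$.

Set $h=\sigma\sqrt A$ and $h'=\varepsilon r/B$. For small $\varepsilon$, we have $h\le h'\le\ell$. Since $\ell/h'\le2B/\varepsilon$ and $\omega\log B\le\pi/2$, Prop. 1 gives

$$\angle(\gamma(h'),\gamma(\ell))\le\omega\log B+o(1).$$

If $h<h'$, then $B=\beta$ and $\beta h'\le\varepsilon$. By Taylor's theorem, $\gamma(h)/h$ and $\gamma(h')/h'$ then both lie within $\varepsilon/2$ of $\gamma'(0)$, whose norm is at least one. Thus $\angle(\gamma(h),\gamma(h'))=o(1)$ in every case.

Adding these angles to Eq. 14 gives $\angle(\gamma(h),n)\le\pi/2-\alpha+o(1)$. Since $\|\gamma(h)\|\ge h$,

$$\frac{f(y+hu)-f(y)}h\ge\sin\alpha-o(1).\tag{15}$$

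**Finding a useful gradient.** Let $f_\sigma(x)=\mathbb Ef(x+\sigma g')$, with $g'$ an independent standard Gaussian. Then $\|\nabla f_\sigma\|\le K$. Let $g_\perp$ be the component of $g$ orthogonal to $u$, and take $y=\xi+\sigma g_\perp+\sigma g'$.

We have $\mathbb E\|y-\xi\|^2\le2\varepsilon^2r^2$, so Eq. 15 applies with probability at least $1-2\varepsilon$. Otherwise its left side is at least $-K$. With $s$ independent and uniform on $[0,\sqrt A]$, the fundamental theorem of calculus gives, for small $\varepsilon$,

$$\mathbb E\big\langle\nabla f_\sigma(\xi+\sigma g_\perp+\sigma su),u\big\rangle=\mathbb E\,\frac{f(y+hu)-f(y)}h\ge\frac{3\alpha}4.$$

The inner product is at most $2$, so it is at least $\alpha/2$ with probability at least $\alpha/8$.

In the algorithm, $s$ is replaced by the standard Gaussian $\langle g,u\rangle$, which is independent of $g_\perp$. On $[0,\sqrt A]$, its density is at least $e^{-A/2}/\sqrt{2\pi}$, while the uniform density is at most one. Therefore

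$$\Pr\big(\langle\nabla f_\sigma(x),u\rangle\ge\alpha/2\big)\ge\frac{\alpha\,e^{-A/2}}{8\sqrt{2\pi}}.\tag{16}$$

**Estimating the gradient.** Given $x$, the function $F(v)=(f(x+\sigma v)-f(x-\sigma v))/(2\sigma)$ is odd and $K$-Lipschitz. Gaussian integration by parts gives $\mathbb E[F(g_1)g_1]=\nabla f_\sigma(x)$. By (F3) and Cauchy–Schwarz, for small $\varepsilon$,

$$\mathbb E\|F(g_1)g_1\|^2\le4K^2\sqrt{m(m+2)}\le8m.$$

Hence $\mathbb E\|\widehat g-\nabla f_\sigma(x)\|^2\le\alpha^2/32$. The error is at most $\alpha/4$ with conditional probability at least $1/2$. Combining this with Eq. 16, with probability at least $\alpha e^{-A/2}/41$ we have

$$\langle\widehat g,u\rangle\ge\alpha/4,\qquad\|\widehat g\|\le2.$$

**Progress.** On this event, Eq. 14 gives

$$\|\xi'-\xi^*\|^2\le\ell^2-2\cdot\frac{\alpha^3r}{64}\cdot\frac{\alpha^2r}4\cdot\frac\alpha4+4\Big(\frac{\alpha^3r}{64}\Big)^2=\ell^2-\frac{\alpha^6r^2}{1024}.$$

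Apply Lemma 6 at $\xi$ and at $\xi'$. In both cases $\rho^2\le5r^2$, so for small $\varepsilon$,

$$\|z-G_0(\xi')\|^2\le\Big(1-\frac{\alpha^6}{1024}+C\varepsilon^{1/4}\Big)r^2\le\Big(1-\frac{\alpha^6}{2048}\Big)r^2.$$

The proposal is therefore accepted.

**Iteration.** Let $r_j$ be the residual after $j$ rounds, and put $Y_j=r_j^2\,\mathbf 1\{r_j\cos\psi>\delta\}$. Since $r_j$ is nonincreasing, $Y_j$ stays zero once it is zero. The preceding steps give

$$\mathbb EY_{j+1}\le\Big(1-\frac{\alpha^7e^{-A/2}}{41\cdot2048}\Big)\mathbb EY_j.$$

As $Y_0\le1$, the choice $C_\alpha=41\cdot2048\,\alpha^{-7}$ yields $\mathbb EY_T\le\eta$. □

### B.5 Proof of Theorem 4

A local call is at least as informative as a forward call. It suffices to prove the lower bound for local calls and the upper bound for forward calls.

**Lower bound.** Thm. 2 gives $\mathsf R\ge\frac12\sin^2\varphi-o(1)$. Apply Eq. 5.

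**Upper bound.** By passing to subsequences, we may assume that $\min\{\vartheta,\pi/2\}\to\vartheta_\infty$. If $\vartheta_\infty=\pi/2$, the constant guess suffices. Otherwise fix $\alpha\in(0,1/2]$ with $\vartheta_\infty+2\alpha<\pi/2$, and choose

$$A=\min\{m,\log(Q/m)\},\qquad\eta=\alpha,\qquad J=\lceil\alpha^{-2}\rceil.$$

Eventually $A\ge1$. We first check that the angle in Thm. 3 satisfies $\psi\le\vartheta+\alpha+o(1)$. This is immediate if $A=m$ or $L=\beta$. In the remaining case,

$$\psi-\alpha\le\vartheta+\frac\omega2\log\frac{\log Q}{\log(Q/m)}.$$

If $Q\ge m^2$, the last term is at most $\frac\omega2\log2=o(1)$. If $Q<m^2$, then $\vartheta\ge\frac\omega2\log(m/(2\log m))$. Since $\vartheta$ is bounded, $\omega=O(1/\log m)$, and the last term is $O(\log\log m/\log m)$. Thus eventually $\psi\le\vartheta_\infty+2\alpha<\pi/2$.

Draw $J$ independent seeds $\xi_j$, and run Algorithm 1 on $z_j=G_\theta(\xi_j)$ from $\xi_j$, with $T=\lceil C_\alpha e^{A/2}\log(1/\eta)\rceil$. For fixed $\alpha$, this uses $O(m\sqrt{Q/m})=o(Q)$ calls. Return

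$$\widehat T=\frac{1+\cos^2\psi}{2}\cdot\frac1J\sum_{j=1}^J\widehat r_j^{\,2}.$$

Write $\delta_j=d_{\mathcal M}(z_j)$. If $\widehat r_j\cos\psi\le\delta_j$, then $\delta_j^2$ lies in $[\widehat r_j^{\,2}\cos^2\psi,\widehat r_j^{\,2}]$. The $j$th rescaled score is the midpoint of this interval, so its error is at most $\frac12\sin^2\psi$. Otherwise its error is at most $\widehat r_j^{\,2}$, and Eq. 7 bounds the expected contribution by $\eta$.

The variables $\delta_j^2$ are independent, lie in $[0,1]$, and have mean NFD. Therefore

$$\mathbb E|\widehat T-\mathrm{NFD}|\le\tfrac12\sin^2\psi+\eta+\frac1{2\sqrt J}\le\tfrac12\sin^2(\vartheta_\infty+2\alpha)+\tfrac32\alpha.$$

Letting $\alpha\to0$ completes the proof. □

### B.6 Proof of Corollary 5

(i) Here $\log_+L=(\frac{1-s}2+o(1))\log m$ and $\omega=\pi\sqrt{\kappa/\kappa_*}/\log m$. Substitute into Thm. 4.

(ii) If $\varepsilon\log^2m\to0$, then $\vartheta\to0$ and Thm. 4 applies. Otherwise $\varepsilon\ge\kappa/\log^2m$ along a subsequence, for some $\kappa>0$. The admissible class grows with $\varepsilon$, so (i) with $s=0$ bounds $\mathsf R$ away from zero on that subsequence.

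(iii) By monotonicity, we may assume that $\varepsilon$ is small enough for Thm. 2. Set $\beta_\varepsilon=(11/\varepsilon)e^{\pi/(2\Omega)}$. More calls cannot increase $\mathsf R$, so take $Q=\lfloor\exp(m/\beta_\varepsilon^2)\rfloor$. Then $L\ge\beta_\varepsilon$ and $\varphi=\pi/2$. Eq. 6 gives $\mathsf R\ge\frac12(1-1/Q)(1-2/m)\to\frac12$, and the constant guess gives the reverse inequality. □
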